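\documentclass[onecolumn]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\E}{\mathbf{E}\,}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}

\begin{document}

\begin{frontmatter}

\title{Finite-time thermodynamics of linear port-Hamiltonian networks with hidden states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we determine how much power can be drawn through the ports of a linear time-invariant port-Hamiltonian network whose resistors are held at given temperatures. The network is stable and minimal, has no direct feedthrough, and starts in its steady state. Any number of its states may be hidden from the ports. The engine is a finite-dimensional volume-preserving system, nonlinear and time-varying in general. For each rate at which the engine may accumulate entropy, we prove that the supremum of the long-run power is an explicit minimum over the storage functions and noise models compatible with the behaviour at the ports. Linear lossless port-Hamiltonian engines approach this value, with periodic parameters in the cyclic case. We then consider a hot and a cold RC network and find the exact threshold up to which the Curzon--Ahlborn power and efficiency are correct. Beyond it, the maximum power is strictly larger and the efficiency at maximum power is strictly smaller.
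\end{abstract}

\end{frontmatter}

\section{Introduction}

Carnot's theorem bounds the efficiency of a heat engine without reference to its construction. A bound on power needs more information, since power depends on how the engine reaches its heat sources. Classical finite-time thermodynamics describes each contact by one number, a thermal conductance. It arrives at the efficiency at maximum power $1-\sqrt{T_c/T_h}$ associated with Chambadal, Novikov, Curzon and Ahlborn \cite{CA}.

Control theory allows a dynamical description of the contact. Following the time-varying capacitor of \cite{BW}, Delvenne and Sandberg \cite{DS} model engines as lossless port-Hamiltonian systems and take as heat source a noisy resistor in parallel with a capacitor, of temperature $T$ and time constant $\tau_2$. They show that a non-cyclic linear engine extracts a power approaching $T/\tau_2$. They also optimize a family of Carnot-like cycles and recover the Curzon--Ahlborn efficiency. In both problems the source has a single state, which the engine observes and drives directly.

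A general circuit or mechanical structure has many states and few ports. Its thermal noise reaches the engine through internal dynamics, and the engine can act on the internal states only through those same dynamics. We ask for the largest power available in this situation, without prescribing the cycle, the dimension of the engine, or the form of its Hamiltonian.

Our first result, Theorem~\ref{thm:main}, answers the question for every stable and minimal linear time-invariant network without feedthrough that starts in its steady state. Many networks look the same from the ports. Each gives an upper bound, namely the power available if all its states were accessible. We prove that the smallest of these bounds is the exact supremum of the long-run power over volume-preserving engines, and that linear engines approach it. The formula has one parameter, the rate at which the engine accumulates entropy. Cyclic engines correspond to rate zero and Maxwell's demon to an unlimited rate. For a hot and a cold network, the formula gives the whole trade-off between power and efficiency (Theorem~\ref{thm:two}).

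Our second result, Theorem~\ref{thm:rc}, evaluates the formula for RC networks of uniform temperature. For small temperature differences the hidden states contribute nothing, and the Curzon--Ahlborn formulas are exact. Past an explicit threshold both formulas fail, and the gain in power can be an arbitrarily large factor.

The closest earlier results are of two kinds. Optimal protocols are known for particular working media, such as the capacitor of \cite{DS} and weakly damped harmonic traps \cite{DKL,MFTCG}, for limited control in the linear response regime \cite{BBS}, and for demons with a prescribed noisy sensor \cite{SDNM}. General inequalities relate currents to entropy production \cite{SST,DeS}, also for non-Markovian baths \cite{FVS}, and bound the work under constrained protocols \cite{KW}. The thermodynamics of driven RLC networks is developed in \cite{FDE}, and deterministic port-Hamiltonian energy conversion in \cite{PWSF}. To our knowledge, the exact optimum over nonlinear engines for a network with hidden states has not been obtained before. Our bound for one fixed realization is of the same type as those of \cite{DeS}. What we add is the optimization over realizations and the proof that it leaves no gap. The sets of realizations come from dissipativity theory \cite{Willems} and stochastic realization theory \cite{LP}.

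Section~\ref{sec:model} defines networks and engines. The upper bound is derived in Section~\ref{sec:laws}, and linear engines are constructed in Section~\ref{sec:linear}. Section~\ref{sec:finite} contains the three theorems. The proofs are collected in the Appendix.

\section{Dissipative networks and lossless engines}
\label{sec:model}

We set Boltzmann's constant to one and use coordinates in which the energy of the network is $\frac12|x|^2$. Inequalities between symmetric matrices refer to the semidefinite order.

\begin{definition}\label{def:net}
A \emph{network} is a system
\begin{equation}\label{eq:net}
dx=(Ax+Bu)\,dt+\sqrt{2D}\,dw,\qquad y=B^\top x,
\end{equation}
with $x\in\mathbb R^n$, $u,y\in\mathbb R^m$ and $w$ a standard Brownian motion, where
\begin{itemize}
\item $A=J-R$ with $J=-J^\top$, $R=\sum_iR_i$ and $D=\sum_iT_iR_i$, for constant matrices $R_i\ge0$ and temperatures $T_i>0$;
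\item $B$ has rank $m$;
\item $A$ is Hurwitz, $(A,B)$ is controllable and $(A,B^\top)$ is observable.
\end{itemize}
\end{definition}

After an orthogonal change of state and a constant transformer at the ports, we may write
\[
B=\begin{pmatrix}I_m\\0\end{pmatrix},\qquad N=\begin{pmatrix}0\\I_{n-m}\end{pmatrix}.
\]
We call $N^\top x$ the \emph{hidden states} and partition matrices accordingly. The steady-state covariance $X_0$ for $u=0$ solves $AX_0+X_0A^\top+2D=0$. It satisfies $X_0\ge(\min_iT_i)I$.

\begin{definition}\label{def:engine}
An \emph{engine} is a system
\begin{equation}\label{eq:engine}
\dot\xi=f(t,y,\xi),\qquad u=c(t,y,\xi),\qquad
\operatorname{div}_\xi f+\operatorname{div}_y c=0,
\end{equation}
of any finite dimension. The maps $f,c$ and their first derivatives in $(y,\xi)$ are continuous, except for jumps at isolated times. The engine is connected at time $0$, with $x(0)\sim\mathcal N(0,X_0)$, $\xi(0)$ and $w$ independent. We require that the solution exists for all $t$, that $\E\int_0^t|u|^2<\infty$, and that the differential entropy $h(\xi(t))$ is finite.

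The work received by the engine and its entropy gain are
\[
W(t)=-\E\int_0^tu^\top y\,dr,\qquad \Delta h(t)=h(\xi(t))-h(\xi(0)).
\]
Its \emph{power} is $\limsup_{t\to\infty}W(t)/t$ and its \emph{entropy rate} is $\limsup_{t\to\infty}\Delta h(t)/t$. It is \emph{cyclic} if its entropy rate is at most zero.
\end{definition}

The divergence condition is Liouville's theorem. A lossless port-Hamiltonian system in the sense of \cite{DS}, connected to the ports, reads
\begin{equation}\label{eq:ph}
\dot\xi=J_e(\xi,t)\nabla H(\xi,t)+g(\xi,t)y,\qquad u=-g^\top\nabla H,
\end{equation}
where $J_e$ is a symplectic structure and the columns of $g$ are Hamiltonian vector fields. For fixed $y$ the flow preserves the volume $|\det J_e|^{-1/2}d\xi$, and $u$ does not depend on $y$. Hence \eqref{eq:engine} holds whenever $\det J_e$ does not depend on $\xi$, in particular in canonical coordinates and for all linear systems. If the mean energy of the engine stays bounded, its power is the rate at which it delivers work through its time-varying parameters.

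Every engine with bounded $\E|\xi(t)|^2$ is cyclic. The zero-temperature resistor of \cite{DS} is not. It is described by $u=-sy$, $\dot\xi=s\xi$ with $s>0$, where the auxiliary state records the exponential growth of the capacitance, and its entropy rate is $s$.

\section{The First and Second Law seen from the ports}
\label{sec:laws}

For symmetric matrices $Q$ and $S$, put
\[
R_Q=-\tfrac12(A^\top Q+QA),\qquad D_S=-\tfrac12(AS+SA^\top),
\]
so that $\tr QD_S=\tr R_QS$. Define
\[
\cQ=\{Q:\ QB=B,\ R_Q\ge0\},\qquad
\cS=\{S:\ SB=X_0B,\ D_S\ge0\}.
\]
The elements of $\cQ$ give the quadratic storage functions $\frac12x^\top Qx$ of the network \cite{Willems}. The elements of $\cS$ are the state covariances of the noise models $D_S$ that produce the same noise at the ports \cite{LP}. The physical network is the pair $(I,X_0)$, with $R_I=R$ and $D_{X_0}=D$.

Both sets are closed and convex. They are also compact. Indeed, a recession direction $Z$ of $\cQ$ satisfies $ZB=0$ and $R_Z\ge0$. If $Zv=0$, then $v^\top R_Zv=0$, so $R_Zv=0$ and $ZAv=0$. Thus $\ker Z$ is $A$-invariant and contains the range of $B$, and controllability gives $Z=0$. The argument for $\cS$ uses observability. Since $A$ is Hurwitz, all elements of both sets are nonnegative definite. Every $Q\in\cQ$ is positive definite, because its kernel is $A$-invariant and contained in $\ker B^\top$.

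For nonnegative definite $R'$ and $D'$, let
\[
\cF(R',D')=\tr\big(R'^{1/2}D'R'^{1/2}\big)^{1/2},
\]
the sum of the singular values of $R'^{1/2}D'^{1/2}$. For $\lambda>0$, put
\begin{equation}\label{eq:phi}
\phi(\lambda;Q,S)=\tr QD_S-2\sqrt\lambda\,\cF(R_Q,D_S)+\lambda\tr R .
\end{equation}
The parameter $\lambda$ is a temperature, which sets a price on entropy. Writing the energy balance with $Q$ and the entropy balance with $S$ gives a bound on every finite horizon.

\begin{proposition}\label{prop:bound}
Let $Q\in\cQ$, let $S\in\cS$ be positive definite, and let $\lambda>0$. Every engine satisfies, for all $t\ge0$,
\begin{equation}\label{eq:bound}
W(t)\le t\,\phi(\lambda;Q,S)+\lambda\,\Delta h(t)
+\tfrac12\big(\tr QS-\lambda\ln\det(QS/\lambda)-n\lambda\big).
\end{equation}
\end{proposition}

The last term depends neither on $t$ nor on the engine. For the circuit of \cite{DS} we have $n=m=1$, $R=1/\tau_2$ and $D=T/\tau_2$. Letting $\lambda\to0$ gives $W(t)\le(\frac12+t/\tau_2)T$, which is the work found there in the limit of lossless wires.

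\section{Linear port-Hamiltonian engines}
\label{sec:linear}

Our engines are obtained from time-invariant controllers
\begin{equation}\label{eq:K}
\dot p=A_Kp+B_Ky,\qquad u=C_Kp .
\end{equation}
Such a controller is \emph{stabilizing} if its closed loop with \eqref{eq:net} has a Hurwitz matrix. Let $X_K$ then be the stationary covariance of $x$. The stationary balance of $\frac12x^\top Qx$ gives the power
\begin{equation}\label{eq:power}
-\E u^\top y=\tr QD-\tr R_QX_K=\tr R_Q(X_0-X_K)
\end{equation}
for every symmetric $Q$ with $QB=B$.

If $\tr A_K=-s$, we can append a decoupled state $\dot\xi_0=s\xi_0$ and take a nondegenerate Gaussian initial state. A stabilizing controller then becomes an engine of entropy rate at most $s$. This does not yet give the form \eqref{eq:ph}. The next proposition does, and is a multivariable counterpart of the first-order implementation in \cite[Proposition~1]{DS}.

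\begin{proposition}\label{prop:impl}
Let \eqref{eq:K} have even order $\nu$, with $C_KB_K=-I$ and $\tr A_K=-s$. For every sufficiently large $\omega$, a change of variables $p=\Theta(t)\xi$ transforms it into a linear lossless port-Hamiltonian system
\[
\dot\xi=J_e(t)\Sigma(t)\xi+g(t)y,\qquad u=-g(t)^\top\Sigma(t)\xi,
\]
with $J_e$ skew-symmetric and invertible, and $\Sigma>0$. Its energy $\frac12\xi^\top\Sigma\xi$ is a fixed quadratic form in $p$, and $\det\Theta(t)=e^{-st}\det\Theta(0)$. If $s=0$, then $\Theta$, $J_e$, $\Sigma$ and $g$ have period $2\pi/\omega$.
\end{proposition}

The underlying idea, that fast rotation leaves only the trace of a matrix, is familiar from stabilization by rotation \cite{CDI}. The implementation here is exact at finite $\omega$.

It remains to design controllers with a prescribed trace. We do so by covariance assignment \cite{HS}, with two projected conditions of the kind used in output feedback synthesis \cite{GA}.

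\begin{proposition}\label{prop:design}
Let $S$ be symmetric with $SB=X_0B$. Let $\epsilon\ge0$ be such that $\tilde D=D_S+\epsilon I\ge0$ and $D+\epsilon I>0$. Suppose that $X\ge Y^{-1}>0$ and
\begin{align}
N^\top(AX+XA^\top+2\tilde D)N&=0,\label{eq:X}\\
N^\top(A^\top Y+YA+2Y\tilde DY)N&=0.\label{eq:Y}
\end{align}
For every $\delta>0$ there is a stabilizing controller of order at most $n+m$ with
\[
C_KB_K=-I,\qquad \tr A_K=\tr R-\tr\tilde DY,\qquad X_0-X_K\ge S-X-\delta I .
\]
\end{proposition}

In the noise model $\tilde D$, the matrix $X$ plays the role of the covariance of $x$, and $Y^{-1}$ that of its covariance given the state of the controller.

\section{Finite-time transformations}
\label{sec:finite}

We first show that the bound of Section~\ref{sec:laws} and the engines of Section~\ref{sec:linear} meet. We then treat engines between two networks, and finally RC networks.

\subsection{The optimal heat engine}

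\begin{theorem}\label{thm:main}
Consider a network as in Definition~\ref{def:net}, and let $s>-\tr R$. The supremum of the power over all engines of entropy rate at most $s$ is
\begin{equation}\label{eq:main}
P(s)=\min_{Q\in\cQ,\ S\in\cS}\left(\tr QD_S-\frac{\cF(R_Q,D_S)^2}{\tr R+s}\right).
\end{equation}
It is approached by linear lossless port-Hamiltonian engines with at most $n+m+2$ states, a positive definite Hamiltonian and bounded mean energy. For $s=0$ these engines can be taken periodic, with an arbitrarily short period.
\end{theorem}

Equivalently,
\begin{equation}\label{eq:legendre}
P(s)=\inf_{\lambda>0,\,Q\in\cQ,\,S\in\cS}\big(\phi(\lambda;Q,S)+\lambda s\big),
\end{equation}
so $P$ is concave, nondecreasing and continuous. The reason for the absence of a gap is that, after a regularization, stationarity of \eqref{eq:main} in $Q$ is equation \eqref{eq:X} and stationarity in $S$ is equation \eqref{eq:Y}. The best bound therefore supplies the data for an engine. We do not claim that the supremum is attained, and the gains may grow as it is approached.

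Without hidden states, $\cQ=\{I\}$ and $\cS=\{X_0\}$. For the circuit of \cite{DS} this gives $P(s)=Ts/(1+s\tau_2)$. At $s=1/\tau_1$ it is the power $T/(\tau_1+\tau_2)$ of their zero-temperature resistor with lossless wires. No nonlinear engine with the same entropy rate does better.

The minimization \eqref{eq:main} contains a bilinear term. When $D>0$ its value can nevertheless be found by convex optimization. Let $Z$ be the symmetric solution of the Riccati equation
\begin{equation}\label{eq:ric}
A_{22}Z+ZA_{22}^\top=2D_{22}-2\ell D_{11}\ell^\top,\qquad
\ell=\big(D_{21}-\tfrac12ZA_{12}^\top\big)D_{11}^{-1},
\end{equation}
for which $\ell A_{12}-A_{22}$ is Hurwitz. This is the Kalman filter equation of the observable pair $(-A_{22},-A_{12})$ with positive definite joint noise covariance $2D$, so such a solution exists \cite{KSH}. Put $S_+=X_0+NZN^\top$ and $D_+=D_{S_+}$.

\begin{proposition}\label{prop:sdp}
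If $D>0$, then $D_+\ge0$, and $P(s)$ is the supremum of $\tr R(S_+-X)$ over the symmetric matrices $X,Y$ satisfying
\begin{gather*}
N^\top(AX+XA^\top+2D_+)N=0,\qquad N^\top(A^\top Y+YA+2YD_+Y)N\le0,\\
\begin{pmatrix}X&I\\I&Y\end{pmatrix}\ge0,\qquad \tr D_+Y\le\tr R+s .
\end{gather*}
\end{proposition}

By a Schur complement this is a semidefinite program. A different trade-off, between a quadratic cost and directed information, was reduced to a semidefinite program in \cite{TEM}.

\subsection{Engines between two networks}

Let one engine be connected to two separate networks, labelled $h$ and $c$, with functions $P_h$ and $P_c$ given by \eqref{eq:main}. Let $q_h$ and $q_c$ be the long-run mean rates at which it receives energy through the two sets of ports.

\begin{theorem}\label{thm:two}
If the engine is cyclic and the rates $q_h,q_c$ exist as finite limits, then there is an $s\in(-\tr R_h,\tr R_c)$ such that
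\[
q_h\le P_h(s),\qquad q_c\le P_c(-s).
\]
Conversely, for each such $s$, periodic linear lossless port-Hamiltonian engines approach both bounds simultaneously.
\end{theorem}

The number $s$ is the rate at which entropy is carried from one network to the other. As it varies, the power $P_h(s)+P_c(-s)$ and the efficiency $1+P_c(-s)/P_h(s)$ describe the optimal trade-off, at any distance from equilibrium.

\subsection{RC networks and the Curzon--Ahlborn formulas}

We call a network an \emph{RC network at temperature $T$} if $J=0$ and $D=TR$. Then $R>0$ and $X_0=TI$. Define
\[
k=\tr R_{11},\qquad \varrho=\big\|R_{11}^{-1/2}R_{12}R_{22}^{-1/2}\big\|<1,
\]
where the norm is the spectral norm and $\varrho=0$ if there are no hidden states. The number $k$ is the thermal conductance of the port capacitors, equal to $1/\tau_2$ for the circuit of \cite{DS}. The number $\varrho$ measures their coupling to the hidden states.

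For two such networks with $T_h>T_c$, the classical theory with conductances $k_h,k_c$ predicts
\[
P_{\rm CA}=\frac{k_hk_c}{k_h+k_c}\big(\sqrt{T_h}-\sqrt{T_c}\big)^2,\qquad
\eta_{\rm CA}=1-\sqrt{T_c/T_h}.
\]
Its working medium has temperature $\sigma_iT_i$ on side $i\in\{h,c\}$, where
\[
\sigma_i=\frac{k_h\sqrt{T_h}+k_c\sqrt{T_c}}{(k_h+k_c)\sqrt{T_i}} .
\]

\begin{theorem}\label{thm:rc}
\textup{(a)} For an RC network at temperature $T$ and every $\lambda>0$,
\begin{equation}\label{eq:rc}
\Phi(\lambda):=\sup_s\big(P(s)-\lambda s\big)
=\min_{Q\in\cQ}\tr\Big[R\big(\sqrt T\,Q-\sqrt\lambda\,I\big)^2\Big],
\end{equation}
and $P(s)=\inf_{\lambda>0}(\Phi(\lambda)+\lambda s)$.

\textup{(b)} For two RC networks at temperatures $T_h>T_c$, the function $P_h(s)+P_c(-s)$ has a maximum $P_{\max}$, equal to $\min_{\lambda>0}(\Phi_h+\Phi_c)(\lambda)$. Let $\eta$ be the efficiency at any maximizer. Then
\[
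P_{\max}\ge P_{\rm CA},\qquad \eta\le\eta_{\rm CA}.
\]
Both are equalities if
\begin{equation}\label{eq:threshold}
\varrho_i\le\frac{2\sqrt{\sigma_i}}{1+\sigma_i}\qquad\text{for } i=h\text{ and }i=c,
\end{equation}
and both are strict otherwise.
\end{theorem}

Condition \eqref{eq:threshold} holds when $T_h/T_c$ is close to one. It fails for large $T_h/T_c$ whenever the cold network has hidden states. For two copies of the circuit of \cite{DS} it always holds, and $P_{\max}=(\sqrt{T_h}-\sqrt{T_c})^2/(2\tau_2)$. The cycle of \cite{DS} gives half of this because it uses each resistor half of the time.

For one port and one hidden state, everything is explicit. Here
\[
\cQ=\{\diag(1,q):\ \theta\le q\le1/\theta\},\qquad
\theta=\frac{1-\sqrt{1-\varrho^2}}{1+\sqrt{1-\varrho^2}},
\]
and \eqref{eq:rc} becomes
\[
\Phi(\lambda)=R_{11}\big(\sqrt T-\sqrt\lambda\big)^2
+R_{22}\operatorname{dist}\Big(\sqrt\lambda,\big[\theta\sqrt T,\sqrt T/\theta\big]\Big)^2 .
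\]
The hidden state acts as a second bath of conductance $R_{22}$. It supplies heat as if its temperature were $\theta^2T$ and accepts heat as if its temperature were $T/\theta^2$. For two copies of this network with $\theta^2T_h>T_c/\theta^2$,
\[
P_{\max}\ge P_{\rm CA}+\tfrac12R_{22}\big(\theta\sqrt{T_h}-\sqrt{T_c}/\theta\big)^2 .
\]
Reducing the hidden capacitance increases $R_{22}$ and leaves $R_{11}$ and $\varrho$ unchanged. Hence $P_{\max}/P_{\rm CA}$ can be arbitrarily large.

\section{Conclusion}

For the networks of Definition~\ref{def:net}, the long-run power available at the ports is determined by two classical objects of linear systems theory, the set of storage functions and the set of stochastic realizations. Nonlinear engines bring no advantage. Hidden states can change both the maximum power and the corresponding efficiency, and for RC networks we know exactly when they do. On a fixed finite horizon we have proved only the upper bound \eqref{eq:bound}. We have not treated switched or nonlinear networks, or limits on the gain and speed of the engine.

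\begin{thebibliography}{99}

\bibitem{CA} F.~L. Curzon, B. Ahlborn, Efficiency of a Carnot engine at maximum power output, Am. J. Phys. 43 (1975) 22--24.

\bibitem{BW} R.~W. Brockett, J.~C. Willems, Stochastic control and the second law of thermodynamics, Proc. IEEE Conference on Decision and Control, 1978.

\bibitem{DS} J.-C. Delvenne, H. Sandberg, Finite-time thermodynamics of port-Hamiltonian systems, Physica D 267 (2014) 123--132; arXiv:1308.1213.

\bibitem{DKL} A. Dechant, N. Kiesel, E. Lutz, Underdamped stochastic heat engine at maximum efficiency, arXiv:1602.00392.

\bibitem{MFTCG} O. Movilla Miangolarra, R. Fu, A. Taghvaei, Y. Chen, T.~T. Georgiou, Underdamped stochastic thermodynamic engines in contact with a heat bath with arbitrary temperature profile, arXiv:2101.05396.

\bibitem{BBS} M. Bauer, K. Brandner, U. Seifert, Optimal performance of periodically driven, stochastic heat engines under limited control, arXiv:1602.04119.

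\bibitem{SDNM} H. Sandberg, J.-C. Delvenne, N.~J. Newton, S.~K. Mitter, Maximum work extraction and implementation costs for non-equilibrium Maxwell's demons, arXiv:1402.1010.

\bibitem{SST} N. Shiraishi, K. Saito, H. Tasaki, Universal trade-off relation between power and efficiency for heat engines, Phys. Rev. Lett. 117 (2016) 190601.

\bibitem{DeS} A. Dechant, S. Sasa, Entropic bounds on currents in Langevin systems, arXiv:1803.09447.

\bibitem{FVS} K. Funo, T. Van Vu, K. Saito, Hierarchy of entropy production and thermodynamic trade-off relations in non-Markovian systems, arXiv:2604.25245.

\bibitem{KW} A. Kolchinsky, D.~H. Wolpert, Work, entropy production, and thermodynamics of information under protocol constraints, arXiv:2008.10764.

\bibitem{FDE} N. Freitas, J.-C. Delvenne, M. Esposito, Stochastic and quantum thermodynamics of driven RLC networks, arXiv:1906.11233.

\bibitem{PWSF} G. Pan, K. Worthmann, M. Schaller, T. Faulwasser, Optimal energy conversion -- A port-Hamiltonian approach, arXiv:2610.21790.

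\bibitem{Willems} J.~C. Willems, Dissipative dynamical systems, Part II: Linear systems with quadratic supply rates, Arch. Rational Mech. Anal. 45 (1972) 352--393.

\bibitem{LP} A. Lindquist, G. Picci, Linear Stochastic Systems, Springer, 2015.

\bibitem{CDI} H. Crauel, T. Damm, A. Ilchmann, Stabilization of linear systems by rotation, J. Differential Equations 234 (2007) 412--438.

\bibitem{HS} A. Hotz, R.~E. Skelton, Covariance control theory, Int. J. Control 46 (1987) 13--32.

\bibitem{GA} P. Gahinet, P. Apkarian, A linear matrix inequality approach to $H_\infty$ control, Int. J. Robust Nonlinear Control 4 (1994) 421--448.

\bibitem{KSH} T. Kailath, A.~H. Sayed, B. Hassibi, Linear Estimation, Prentice Hall, 2000.

\bibitem{TEM} T. Tanaka, P. Mohajerin Esfahani, S.~K. Mitter, LQG control with minimum directed information: Semidefinite programming approach, arXiv:1510.04214.

\bibitem{Seifert} U. Seifert, Entropy production along a stochastic trajectory and an integral fluctuation theorem, Phys. Rev. Lett. 95 (2005) 040602.

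\bibitem{BJL} R. Bhatia, T. Jain, Y. Lim, On the Bures--Wasserstein distance between positive definite matrices, Expo. Math. 37 (2019) 165--191.

\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Proof of Proposition \ref{prop:bound}}

\emph{Change of noise model.} Replace $D$ by $D_S$ and the law of $x(0)$ by $\mathcal N(0,S)$. In both models,
\[
y(t)=y^0(t)+\int_0^tB^\top e^{A(t-r)}Bu(r)\,dr,
\]
where $y^0$ is a centred stationary Gaussian process independent of $\xi(0)$. Its covariance at lag $r\ge0$ is $B^\top e^{Ar}SB=B^\top e^{Ar}X_0B$. This equation and \eqref{eq:engine} form a locally Lipschitz Volterra system, which determines $(u,y,\xi)$ from $y^0$ and $\xi(0)$. Hence $(u,y,\xi)$ has the same law in both models, and $W$ and $\Delta h$ are unchanged.

From now on $x$ is the state of the new model. Its second moment is locally bounded because $\E\int_0^t|u|^2<\infty$. It\^o's formula and $QB=B$ give
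\begin{equation}\label{eq:first}
W(t)=\tfrac12\tr QS+t\tr QD_S-\Gamma,\quad
\Gamma=\tfrac12\E x(t)^\top Qx(t)+\E\int_0^tx^\top R_Qx\,dr .
\end{equation}

\emph{Entropy balance.} We use time reversal, as in the proof of integral fluctuation theorems \cite{Seifert}. Fix $t$, write $z=(x,\xi)$, and let $\rho_0$ be the density of $z(0)$. Let $\varphi$ be the product of the density of $\mathcal N(0,\lambda Q^{-1})$ and the density of $\xi(t)$. By the polar decomposition, choose an orthogonal $O$ such that $L=\lambda^{-1/2}OR_Q^{1/2}$ satisfies
\[
\tr LD_S^{1/2}=\lambda^{-1/2}\cF(R_Q,D_S).
\]

The noise is additive and the drift has divergence $-\tr R$. For each fixed path $w$, the map $z(0)\mapsto z(t)$ is therefore a diffeomorphism with Jacobian $e^{-t\tr R}$. Its domain is the open set of points whose forward solution exists on $[0,t]$, and its range is the open set of points whose backward solution exists there. On the pairs $(z(0),w)$ with $z(0)$ in this domain, consider the measures
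\[
d\mathbb P=\rho_0(z(0))\,dz(0)\,d\mathbb W,\qquad
d\mathbb B=\varphi(z(t))e^{-t\tr R}\,dz(0)\,d\mathbb W,
\]
where $\mathbb W$ is Wiener measure. The first is the law of the process. By a change of variables, the second is obtained by drawing $z(t)$ from $\varphi$, solving backwards with the independent Brownian motion $r\mapsto w(t)-w(t-r)$, and discarding the solutions that explode.

Let $I_t$ be the limit of the sums
\[
\sum_j\big(Lx(t_{j+1})\big)^\top\big(w(t_{j+1})-w(t_j)\big)
\]
as the mesh tends to zero. The sums converge in measure under both $\mathbb P$ and $\mathbb B$, so along a subsequence they define the same functional for both. Under $\mathbb B$, it is an It\^o integral in reversed time. Its stochastic exponential is a nonnegative local martingale up to the explosion time, and Fatou's lemma gives
\[
\int\mathcal E\,d\mathbb B\le1,\qquad
\mathcal E=\exp\Big(\sqrt2\,I_t-\int_0^t|Lx|^2dr\Big).
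\]
Consequently
\[
\E\left[\frac{\varphi(z(t))\,e^{-t\tr R}}{\rho_0(z(0))}\,\mathcal E\right]\le1 .
\]
Under $\mathbb P$ we have $I_t=\int_0^t(Lx)^\top dw+\sqrt2\,t\tr LD_S^{1/2}$, and the It\^o integral has mean zero. Jensen's inequality now yields
\[
-\E\ln\varphi(z(t))\ge h(z(0))-t\tr R+\frac{2t}{\sqrt\lambda}\cF(R_Q,D_S)
-\frac1\lambda\E\int_0^tx^\top R_Qx\,dr .
\]
Here
\begin{align*}
-\E\ln\varphi(z(t))&=\tfrac1{2\lambda}\E x(t)^\top Qx(t)+\tfrac12\ln\det(2\pi\lambda Q^{-1})+h(\xi(t)),\\
h(z(0))&=\tfrac12\ln\det(2\pi eS)+h(\xi(0)).
\end{align*}
It follows that
\[
\Gamma\ge t\big(2\sqrt\lambda\,\cF(R_Q,D_S)-\lambda\tr R\big)-\lambda\Delta h(t)
+\tfrac\lambda2\big(\ln\det(QS/\lambda)+n\big).
\]
Substitution in \eqref{eq:first} gives \eqref{eq:bound}. \qed

\subsection{Proof of Proposition \ref{prop:impl}}

Since $C_KB_K=-I$, the state space is the direct sum of the range of $B_K$ and the kernel of $C_K$. In adapted coordinates $C_K=-B_K^\top$, and orthogonal changes of coordinates preserve this relation.

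Put $A_0=A_K+(s/\nu)I$ and $M=\frac12(A_0+A_0^\top)$, so that $\tr M=0$. There is an orthonormal basis in which $M$ has zero diagonal. To find it, pick a unit vector on which the quadratic form vanishes and continue in its orthogonal complement.

In this basis, divide $M$ into $2\times2$ blocks $M_{jl}$, and let $\mu_j$ be the off-diagonal entry of $M_{jj}$. Define a block upper triangular matrix $U$ by
\[
U_{jl}=2M_{jl}\quad(j<l),\qquad
U_{jj}=\begin{pmatrix}0&\mu_j+b_j\\\mu_j-b_j&0\end{pmatrix},\quad
b_j=\sqrt{\mu_j^2+j^2\omega^2}.
\]
Its eigenvalues $\pm\mathrm i j\omega$, $1\le j\le\nu/2$, are distinct, so $e^{tU}$ has period $2\pi/\omega$. Its symmetric part is $M$, so $J_0=A_0-U$ is skew-symmetric. As $\omega\to\infty$, the matrix $J_0/\omega$ tends to an invertible block diagonal matrix. Thus $J_0$ is invertible for large $\omega$.

Let $\Theta(t)=e^{-st/\nu}e^{tU}$ and $\xi=\Theta^{-1}p$. Then $\dot\xi=\Theta^{-1}J_0\Theta\xi+\Theta^{-1}B_Ky$. This has the required form with
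\[
J_e=\Theta^{-1}J_0\Theta^{-\top},\qquad \Sigma=\Theta^\top\Theta,\qquad g=\Theta^{-1}B_K .
\]
Moreover $-g^\top\Sigma\xi=-B_K^\top p=u$, the energy is $\frac12|p|^2$, and $\det\Theta=e^{-st}$. \qed

\subsection{Proof of Proposition \ref{prop:design}}

Let $G_c>0$ solve $AG_c+G_cA^\top+BB^\top=0$. Adding a small multiple of $G_c$ to $X$ preserves \eqref{eq:X}. It therefore suffices to treat the case $X>Y^{-1}$ and to prove the conclusion with $\delta=0$. Write $\Pi=Y^{-1}$ and $\Delta=X-\Pi>0$.

\emph{The controller.} A symmetric matrix whose lower right block vanishes has the form $BZ+Z^\top B^\top$. By \eqref{eq:X} and \eqref{eq:Y}, there are thus matrices $K$ and $L$ with
\begin{align}
AX+XA^\top+2\tilde D+BK\Delta+\Delta K^\top B^\top&=0,\label{eq:a}\\
A\Pi+\Pi A^\top+2\tilde D-LB^\top\Pi-\Pi BL^\top&=0.\label{eq:b}
\end{align}
Set
\[
G=A+BK+\Pi BL^\top\Delta^{-1},\qquad C=I+KL,\qquad V=BC-\Pi B .
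\]
The controller has state $p=(\hat x,\zeta)\in\mathbb R^n\times\mathbb R^m$ and equations
\begin{align*}
\dot{\hat x}&=G\hat x+L(y-B^\top\hat x)+V\zeta,\\
\dot\zeta&=-V^\top\Delta^{-1}\hat x-(y-B^\top\hat x),\\
u&=K\hat x+C\zeta .
\end{align*}
It satisfies $C_KB_K=KL-C=-I$. In the coordinates $(x-\hat x,\hat x,\zeta)$, the closed-loop matrix multiplied on the right by $\diag(\Pi,\Delta,I)$ equals
\[
\begin{pmatrix}
(A-LB^\top)\Pi&-\Pi BL^\top&\Pi B\\
LB^\top\Pi&G\Delta&V\\
-B^\top\Pi&-V^\top&0
\end{pmatrix}.
\]
The sum of this matrix and its transpose is $\diag(-2\tilde D,0,0)$. The first diagonal block follows from \eqref{eq:b}, and the second from the difference of \eqref{eq:a} and \eqref{eq:b}. In the coordinates $(x,p)$, the closed-loop matrix $\cA$ therefore satisfies
\begin{equation}\label{eq:lyap}
\cA\cX+\cX\cA^\top+2\diag(\tilde D,0)=0
\end{equation}
for a matrix $\cX>0$ with upper left block $X$. Multiplying the identity by $\diag(\Pi,\Delta,I)^{-1}$ in the former coordinates and taking traces gives $\tr\cA=-\tr\tilde DY$. Hence $\tr A_K=\tr R-\tr\tilde DY$.

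\emph{Stability.} By \eqref{eq:lyap}, $e^{t\cA}$ is bounded for $t\ge0$. No eigenvalue has positive real part, and the imaginary ones are semisimple. Put $\Omega=S-X_0$. Since $B^\top\Omega=0$,
\begin{equation}\label{eq:shift}
\cA\diag(\Omega,0)+\diag(\Omega,0)\cA^\top+2\diag(D_S-D,0)=0 .
\end{equation}
Let $v=(v_1,v_2)$ be a left eigenvector of $\cA$ with imaginary eigenvalue. Subtracting \eqref{eq:shift} from \eqref{eq:lyap} and evaluating on $v$ gives $v_1^*(D+\epsilon I)v_1=0$, so $v_1=0$. Then $v_2^*B_K=0$, and $v_2$ is a left eigenvector of $A_K$.

Let $\mathcal V$ be the real subspace annihilated by all these $v_2^*$. It is $A_K$-invariant and contains the range of $B_K$, and $\mathbb R^n\times\mathcal V$ is the stable subspace of $\cA$. The restriction of the controller to $\mathcal V$ is therefore stabilizing. It has the same $C_KB_K$. It also has the same trace, since the eigenvalues removed are imaginary and sum to zero.

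\emph{Covariance.} For symmetric $M$, let $\mathcal L(M)$ be the upper left block of
\[
2\int_0^\infty e^{t\cA}\diag(M,0)e^{t\cA^\top}dt .
\]
The integral converges because $\mathbb R^n\times\{0\}$ lies in the stable subspace. The map $\mathcal L$ is linear and monotone, and $X_K=\mathcal L(D)$. Equation \eqref{eq:lyap} gives $\mathcal L(\tilde D)\le X$, and \eqref{eq:shift} gives $\mathcal L(D_S-D)=\Omega$. Thus $X_K+S-X_0=\mathcal L(D_S)\le X$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

\emph{Upper bound.} By Proposition~\ref{prop:bound}, an engine of entropy rate at most $s$ has power at most $\phi(\lambda;Q,S)+\lambda s$ whenever $S>0$. Every $S\in\cS$ is a limit of the positive definite elements $(1-\alpha)S+\alpha X_0$, so the bound holds on all of $\cS$. By \eqref{eq:legendre}, the power is at most $P(s)$.

\emph{A regularized problem.} Let $\kappa=\tr R+s>0$ and $0<\epsilon\le1$. Consider the symmetric pairs $(Q,S)$ with
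\[
QB=B,\quad SB=X_0B,\quad \tilde R:=R_Q+\epsilon I\ge0,\quad \tilde D:=D_S+\epsilon I\ge0 .
\]
They form a compact set, by the recession argument of Section~\ref{sec:laws}. On this set, minimize
\[
\Psi(Q,S)=\tr QD_S+\epsilon\tr(Q+S)-\frac{\cF(\tilde R,\tilde D)^2}{\kappa}-\epsilon\ln\det\tilde R .
\]
The function is lower semicontinuous and finite at $(I,X_0)$. It therefore has a minimizer $(Q,S)$, at which $\tilde R>0$.

We claim that $\tilde D>0$ as well. First, $B^\top\tilde DB=B^\top DB+\epsilon I>0$, so $\cF(\tilde R,\tilde D)>0$. Replace $S$ by $(1-\alpha)S+\alpha X_0$ for small $\alpha>0$. The new $\tilde D$ is at least $(1-\alpha)\tilde D+\alpha\epsilon I$. Each ordered eigenvalue $\mu_j$ of $\tilde R^{1/2}\tilde D\tilde R^{1/2}$ thus becomes at least $(1-\alpha)\mu_j+b\alpha$, for a constant $b>0$. If some $\mu_j$ were zero, $\cF$ would increase by at least $\sqrt{b\alpha}-O(\alpha)$. The other terms of $\Psi$ change by $O(\alpha)$, which contradicts minimality.

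\emph{Stationarity.} The minimizer is thus interior. For positive definite arguments,
\[
\cF(\tilde R,\tilde D)=\tfrac12\min_{G>0}\big(\tr\tilde RG+\tr\tilde DG^{-1}\big).
\]
The minimum is attained at the unique $G>0$ with $G\tilde RG=\tilde D$, where both traces equal $\cF$ \cite{BJL}. This $G$ depends smoothly on the arguments, so $d\cF=\frac12\tr(G\,d\tilde R+G^{-1}d\tilde D)$. Define
\[
\sqrt\lambda=\cF(\tilde R,\tilde D)/\kappa,\qquad
Y=(\sqrt\lambda\,G)^{-1},\qquad X=Y^{-1}+\epsilon\tilde R^{-1}.
\]
Then
\begin{equation}\label{eq:rel}
\tilde R=\lambda Y\tilde DY,\qquad \tr\tilde DY=\kappa,\qquad
\tr\tilde RX=\cF(\tilde R,\tilde D)^2/\kappa+n\epsilon ,
\end{equation}
and
\begin{align*}
d\Psi&=\tr(\tilde D\,dQ)+\tr(\tilde R\,dS)-\tr(X\,d\tilde R)-\lambda\tr(Y\,d\tilde D)\\
&=\tfrac12\tr\big[(AX+XA^\top+2\tilde D)\,dQ\big]
+\tfrac\lambda2\tr\big[(A^\top Y+YA+2Y\tilde DY)\,dS\big].
\end{align*}
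The variations $dQ$ and $dS$ are arbitrary symmetric matrices supported in the lower right block. Hence $d\Psi=0$ is exactly \eqref{eq:X}--\eqref{eq:Y}.

\emph{The engine.} Apply Proposition~\ref{prop:design} with $\delta=\epsilon$. By \eqref{eq:rel} the controller has $\tr A_K=-s$. By \eqref{eq:power} and $X_K\ge0$, its power is
\begin{align*}
\tr(\tilde R-\epsilon I)(X_0-X_K)
&\ge\tr\tilde R(S-X-\epsilon I)-\epsilon\tr X_0\\
&=\tr QD_S-\cF(\tilde R,\tilde D)^2/\kappa+O(\epsilon).
\end{align*}
The error is uniform, because all the minimizers lie in the compact set defined by $\epsilon=1$. As $\epsilon\to0$, their limit points lie in $\cQ\times\cS$. The lower limit of the power is therefore at least $P(s)$.

To obtain an even order, carry out this construction for some $s'<s$ close to $s$. Append one or two decoupled stable states of total trace $s'-s$. Since $P$ is continuous, we obtain stabilizing controllers of even order at most $n+m+2$, with $C_KB_K=-I$ and $\tr A_K=-s$, whose power is arbitrarily close to $P(s)$.

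Implement such a controller by Proposition~\ref{prop:impl}, with a nondegenerate Gaussian initial state. The covariance of $p$ is bounded, and so is the mean energy. The entropy $h(\xi(t))=h(p(t))+st-\ln|\det\Theta(0)|$ is finite, and its rate is at most $s$. For $s=0$ the parameters have period $2\pi/\omega$, where $\omega$ is arbitrarily large. \qed

\subsection{Proof of Proposition \ref{prop:sdp}}

Equation \eqref{eq:ric} says that
\[
D_+=\begin{pmatrix}I\\\ell\end{pmatrix}D_{11}\begin{pmatrix}I\\\ell\end{pmatrix}^{\!\top}\ge0 .
\]
With $V=(-\ell\ \ I)$ we have $VD_+=0$ and $VN=I$. All eigenvalues of $F=VAN$ have positive real part.

Let $(X,Y)$ be feasible. The solution $M$ of
\[
F^\top M+MF=-N^\top(A^\top Y+YA+2YD_+Y)N
\]
is nonnegative definite. Replacing $Y$ by $Y+V^\top MV$ turns the second constraint into an equality and preserves the others. Proposition~\ref{prop:design} with $S=S_+$ and $\epsilon=0$ now gives a controller with $-\tr A_K\le s$ and power at least $\tr R(S_+-X)-\delta\tr R$. By Theorem~\ref{thm:main}, $\tr R(S_+-X)\le P(s)$.

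Conversely, take a stabilizing controller with $\tr A_K=-s$ and power close to $P(s)$. Let $\cX$ solve
\[
\cA\cX+\cX\cA^\top+2\diag(D_+,0)+\delta\diag(BB^\top,I)=0,
\]
where $\delta>0$. Controllability gives $\cX>0$. Let $X$ and $Y$ be the upper left blocks of $\cX$ and $\cX^{-1}$. The first and third constraints are immediate. For the second, multiply the equation by $\cX^{-1}$ on both sides and use $\cA\binom N0=\binom{AN}0$. For the fourth, multiply it by $\cX^{-1}$ and take the trace. As $\delta\to0$, equation \eqref{eq:shift} shows that $X\to X_K+S_+-X_0$. The objective thus tends to the power \eqref{eq:power} of the controller. \qed

\subsection{Proof of Theorem \ref{thm:two}}

Fix $\lambda_h,\lambda_c>0$, and divide the state, input and output of network $i$ by $\sqrt{\lambda_i}$. This divides its temperatures, its set $\cS$ and the rate $q_i$ by $\lambda_i$, and it preserves \eqref{eq:engine}. Apply Proposition~\ref{prop:bound} to the direct sum of the rescaled networks, with $\lambda=1$ and block diagonal $Q$ and $S$. Since the engine is cyclic,
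\[
\sum_{i=h,c}\frac{q_i-\phi_i(\lambda_i;Q_i,S_i)}{\lambda_i}\le0 .
\]
By continuity this also holds for singular $S_i$. Let $s_i$ be the supremum of the $i$th term over $(\lambda_i,Q_i,S_i)$, so that $s_h+s_c\le0$. Taking the physical pair, for which $\cF>0$, and a large $\lambda_i$ shows that $s_i>-\tr R_i$. Both numbers are therefore finite, and \eqref{eq:legendre} gives $q_i\le P_i(s_i)$. Take $s=s_h$ and use that $P_c$ is nondecreasing.

For the converse, take the controllers of even order from the proof of Theorem~\ref{thm:main}, with trace $-s$ for network $h$ and trace $s$ for network $c$. Their direct sum has trace zero, and Proposition~\ref{prop:impl} implements it with periodic parameters. \qed

\subsection{Proof of Theorem \ref{thm:rc}}

\emph{Part (a).} Since $A=-R$, every $Q\in\cQ$ gives $TQ\in\cS$, with $D_{TQ}=TR_Q$. Also $\tr R_Q=\tr RQ$ and $\tr QR_Q=\tr RQ^2$. Therefore
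\[
\phi(\lambda;Q,TQ)=\tr\big[R(\sqrt T\,Q-\sqrt\lambda\,I)^2\big].
\]
By \eqref{eq:legendre}, $\Phi(\lambda)$ is at most the minimum in \eqref{eq:rc}.

Let $Q$ attain this minimum, and put $\sigma=\sqrt{\lambda/T}$. The problem is convex and $Q=I$ is strictly feasible. There is thus a multiplier $\Delta\ge0$ with $\Delta R_Q=0$ such that $M=\sigma I+\Delta$ satisfies
\[
N^\top(2R_Q-RM-MR)N=0 .
\]
Note that $MR_QM=\sigma^2R_Q$. It follows that
\[
S=TQ,\qquad X=TM,\qquad Y=M/\lambda
\]
satisfy \eqref{eq:X}--\eqref{eq:Y} with $\epsilon=0$, and that $X\ge T\sigma I\ge Y^{-1}$. Proposition~\ref{prop:design} gives controllers with
\[
-\tr A_K=s:=\sigma^{-1}\tr RQ-\tr R
\]
and power at least $T(\tr RQ^2-\sigma\tr RQ)-O(\delta)$. Hence
\[
P(s)-\lambda s\ge T\big(\tr RQ^2-2\sigma\tr RQ+\sigma^2\tr R\big),
\]
which proves \eqref{eq:rc}. The formula for $P$ follows from \eqref{eq:legendre} and the inequalities $P(s)-\lambda s\le\Phi(\lambda)\le\phi(\lambda;Q,S)$, valid for all $s$, $Q$ and $S$.

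\emph{The threshold for one network.} Put $\psi(\lambda)=k(\sqrt T-\sqrt\lambda)^2$. Every $Q\in\cQ$ has the form $\diag(I,Q_2)$, so
\[
\Phi(\lambda)=\psi(\lambda)+T\min_{Q\in\cQ}\tr\big[R_{22}(Q_2-\sigma I)^2\big].
\]
Thus $\Phi(\lambda)\ge\psi(\lambda)$, with equality exactly when $\diag(I,\sigma I)\in\cQ$. This means
\begin{equation}\label{eq:one}
\begin{pmatrix}R_{11}&\frac{1+\sigma}2R_{12}\\[2pt]\frac{1+\sigma}2R_{21}&\sigma R_{22}\end{pmatrix}\ge0,
\qquad\text{that is,}\qquad \varrho\le\frac{2\sqrt\sigma}{1+\sigma}.
\end{equation}
As $\varrho<1$, condition \eqref{eq:one} holds on an interval of values of $\lambda$ with $T$ in its interior.

\emph{Part (b), power.} Part (a) and the physical pair in \eqref{eq:main} give, respectively,
\[
P_i(s)\ge\frac{k_iT_is}{k_i+s}\quad(s>-k_i),\qquad
P_i(s)\le\frac{T_is\tr R_i}{\tr R_i+s}\le T_is .
\]
The concave function $P_h(s)+P_c(-s)$ is therefore positive for small $s>0$ and nonpositive for $s\le0$, and it tends to $-\infty$ at both ends of its interval. It has a maximizer, and every maximizer $s^*$ is positive.

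Put $s_h=s^*$ and $s_c=-s^*$. The functions $P_i$ have a common supergradient $\lambda$ at the points $s_i$. It is positive, since
\[
0=P_c(0)\le P_c(-s^*)+\lambda s^*\le(\lambda-T_c)s^* .
\]
We have $\Phi_i(\lambda')\ge P_i(s_i)-\lambda's_i$ for all $\lambda'>0$, with equality at $\lambda$. Hence $\lambda$ minimizes $\Phi_h+\Phi_c$, with value $P_{\max}$.

The function $\psi_h+\psi_c$ has minimum $P_{\rm CA}$, attained only at $\lambda_0=\sigma_h^2T_h=\sigma_c^2T_c$. Thus $P_{\max}\ge P_{\rm CA}$, with equality exactly when $\Phi_i(\lambda_0)=\psi_i(\lambda_0)$ for both $i$. By \eqref{eq:one} this is \eqref{eq:threshold}, and in that case $\lambda=\lambda_0$.

\emph{Part (b), efficiency.} By \eqref{eq:rc}, $d_i(a)=\sqrt{\Phi_i(a^2)}$ is the distance from $aI$ to the convex set $\sqrt{T_i}\,\cQ_i$ in a Euclidean norm. So $d_i$ is convex and vanishes at $\sqrt{T_i}$, and $d_i^2$ is continuously differentiable. The preceding inequalities give $s_i=-\Phi_i'(\lambda)\ne0$. At $a=\sqrt\lambda$ we therefore have $d_i>0$ and
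\[
s_i=-d_id_i'/a,\qquad P_i(s_i)=d_i^2-a\,d_id_i' .
\]
Convexity gives $d_i\le(a-\sqrt{T_i})\,d_i'$, and hence
\begin{equation}\label{eq:eff}
P_i(s_i)\le a\sqrt{T_i}\,s_i,\qquad i=h,c .
\end{equation}
Since $P_h(s^*)>0$, this yields $\eta\le1-\sqrt{T_c/T_h}$, with equality exactly when both relations \eqref{eq:eff} are equalities.

Equality in \eqref{eq:eff} means that $d_i$ is affine between $\sqrt{T_i}$ and $a$. Near $\sqrt{T_i}$ we have $d_i(a')=\sqrt{k_i}\,|a'-\sqrt{T_i}|$, so this is equivalent to $\Phi_i(\lambda)=\psi_i(\lambda)$. If \eqref{eq:threshold} holds, then $\lambda=\lambda_0$ and both equalities hold.

Conversely, suppose that both hold. Since $\Phi_i\ge\psi_i$, we get $\psi_i'(\lambda)=\Phi_i'(\lambda)=-s_i$. Then $(\psi_h+\psi_c)'(\lambda)=0$, so $\lambda=\lambda_0$, and \eqref{eq:threshold} follows from \eqref{eq:one}. \qed

\end{document}
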